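# The Price of Monotone Dynamic Scaling in Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic scaling approach of Helmberg and Pichler, the quadratic term of a bundle method is a matrix of least trace that dominates one rank one matrix per cut. During null steps the usual convergence conditions only allow this matrix to grow in the Loewner order. We determine what this restriction costs. In dimension $n$, the best worst case ratio between the trace of a monotonically updated matrix and the least possible trace is $2-(2\pi^2+o(1))/\ln^2 n$. The lower bound also holds for randomized updates. The upper bound uses an operator monotone perturbation of a square root update, whose unperturbed version is no better than $2-1/n$. If the cuts known at the descent step account for a fraction $\theta$ of the final optimal value, the best dimension free ratio is $1+\sqrt{1-\theta}$. Both formulas remain valid if the updates and the benchmark are restricted to diagonal matrices. The results concern the size of the scaling matrix, not iteration counts.

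**Keywords:** nonsmooth optimization, variable metric, online semidefinite programming, Hardy's inequality

**MSC 2020:** 90C25; 90C22, 68W27, 26D15

## 1 Introduction

A proximal bundle method minimizes a convex function $f\colon\mathbb R^n\to\mathbb R$ by means of affine minorants, or *cuts*, $f_\omega(y)=\gamma+g^\top y$ with $\omega=(\gamma,g)$, see [3]. It keeps a center $\hat y$ and evaluates $f$ next at the minimizer of a cutting model plus the term $\frac12\|y-\hat y\|^2_{uI+H}$, where $u>0$ and $H\succeq0$. The multipliers of this subproblem combine the cuts to the *aggregate* $\bar\omega=(\bar\gamma,\bar g)$. If $f$ decreases by at least a fraction $\kappa\in(0,1)$ of the amount predicted by $\bar\omega$, the center moves in a *descent step*. Otherwise a *null step* only adds the new cut.

Helmberg and Pichler [7] derive $H$ from past cuts. After a descent step to $\hat y$ they put $\varepsilon=f(\hat y)-f_{\bar\omega}(\hat y)$. For each *inactive* cut, meaning $f_\omega(\hat y)<f(\hat y)$, they require
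$$f_{\bar\omega}(y)+\tfrac12\|y-\hat y\|_H^2\ge f_\omega(y)-\varepsilon\qquad\text{for all }y\in\mathbb R^n.$$
By [7, Lemma 1] this is equivalent to
$$H\succeq dd^\top,\qquad d=\frac{\bar g-g}{\sqrt{2(f(\hat y)-f_\omega(\hat y))}}.\tag{1}$$
For cuts with vectors $d_1,\dots,d_k$, their model of least curvature solves
$$\tau_k=\min\{\operatorname{tr}H\colon H\succeq0,\ H\succeq d_td_t^\top,\ t=1,\dots,k\}.\tag{2}$$
An objective $\langle C,H\rangle$ with $C\succ0$ reduces to (2) by the order preserving substitution $H\mapsto C^{1/2}HC^{1/2}$, $d\mapsto C^{1/2}d$.

At the end of [7, Section 2] it is suggested to continue this construction through the null steps with the same $\bar\omega$, and the conclusion of [7] lists this as future work. One cannot simply solve (2) again, because the convergence conditions forbid $H$ to decrease in a null step. We ask how close any admissible update can stay to (2).

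A *monotone rule* receives $d_1,d_2,\dots\in\mathbb R^n$ one at a time. Starting from $H_0=0$, it answers $d_t$ with a matrix
$$H_t\succeq H_{t-1},\qquad H_t\succeq d_td_t^\top.$$
Its *ratio* is the supremum of $\operatorname{tr}H_k/\tau_k$ over all finite sequences with $\tau_k>0$. Let $\rho_n$ be the infimum of the ratios of all deterministic monotone rules. Our main result is
$$\rho_n=2-\frac{2\pi^2+o(1)}{\ln^2n}\qquad(n\to\infty).\tag{3}$$

**Outline.** Section 2 proves the lower bound. The example uses shrinking index sets, as in online load balancing [1], and reduces the question to Knopp's version of Hardy's inequality for harmonic means [8]. Corrections of order $\pi^2/\ln^2n$ for finite sections of such scalar inequalities go back to de Bruijn [4], see also [11]. We prove the estimate we need directly, and then show that the example occurs in actual runs of bundle methods.

Section 3 gives the upper bounds. The closest earlier work is by Nikolov, Tang and Ullman [10]. They meet an online version of (2) in matrix factorization and obtain a constant ratio by a primal-dual algorithm. Thus the boundedness of $\rho_n$ is not new, and we make no claim to the square root update, whose form is also familiar from AdaGrad [5]. Monotone enclosing ellipsoids are studied in [9] for a different objective, by a potential that compares with an arbitrary enclosing ellipsoid. Designing online updates through Löwner's theorem is an idea of [6]. To our knowledge, the lower bounds, the curve $1+\sqrt{1-\theta}$ and the rules attaining (3) are new. The main difficulty is that these rules must be tuned to the unknown final value $\tau_k$, so they have to be retuned along a sequence of noncommuting matrices at a relative loss of $o(1/\ln^2 n)$. Section 4 treats diagonal scaling and Section 5 lists open questions.

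**Notation.** We write $\langle A,B\rangle=\operatorname{tr}B^\top A$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The range and pseudoinverse of $H$ are $\mathcal R(H)$ and $H^\dagger$, and $e_j$ is a unit vector. Scalar functions act on symmetric matrices through their eigenvalues. For $H\succeq0$, the Schur complement shows that $H\succeq dd^\top$ if and only if $d\in\mathcal R(H)$ and $d^\top H^\dagger d\le1$.

A matrix $S\succ0$ is *admissible at time $k$* if it is feasible for (2). We then always put $X=S^{-1}$, so that $d_t^\top Xd_t\le1$ for $t\le k$. The infimum of $\operatorname{tr}S$ over these matrices is $\tau_k$. By Cauchy–Schwarz, every symmetric $H$ satisfies
$$(\operatorname{tr}H)^2=\langle X^{1/2}H,S^{1/2}\rangle^2\le\operatorname{tr}(HXH)\operatorname{tr}S.\tag{4}$$

## 2 Lower Bounds for Monotone Scaling

The cuts in the following example reveal only the harmonic mean of the curvatures in a group of coordinates. The coordinate in which the rule has invested most is then dropped from the group.

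**Lemma 1** *Given $0=z_0<z_1<\dots<z_n$, put $a_j=1/(z_j-z_{j-1})$ and $p_j=j/z_j$, and suppose $a_1\ge\dots\ge a_n$. For every monotone rule there are vectors $d_1,\dots,d_k$, $k<n(n+1)$, with*
$$\operatorname{tr}H_k\ge\sum_{j=1}^np_j,\qquad\tau_k=\sum_{j=1}^na_j.$$
*Program (2) has a diagonal optimal solution $A\succ0$ with $d_t^\top A^{-1}d_t=1$ for all $t$. For a randomized rule the same holds for a fixed sequence and the expected trace.*

**Proof.** The vectors come in stages $j=n,n-1,\dots,1$. Stage $j$ uses an index set $J_j$ of size $j$, where $J_n=\{1,\dots,n\}$. Take $j$ columns of a Hadamard matrix whose order is a power of two in $[j,2j)$. Place each row of this submatrix on the coordinates $J_j$ and divide it by $\sqrt{z_j}$. These are the vectors of stage $j$. They satisfy $\|d\|^2=p_j$, and the average of the matrices $dd^\top$ is $z_j^{-1}\sum_{i\in J_j}e_ie_i^\top$.

The matrix $H$ at the end of the stage satisfies $d^\top Hd\ge\|d\|^4=p_j^2$ for each of them. Averaging gives
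$$\sum_{i\in J_j}H_{ii}\ge z_jp_j^2=jp_j.\tag{5}$$
Choose $i_j\in J_j$ with largest diagonal entry and put $J_{j-1}=J_j\setminus\{i_j\}$. This entry is at least $p_j$ and never decreases. Hence $\operatorname{tr}H_k\ge\sum_jp_j$.

For a randomized rule, choose $i_j$ uniformly from $J_j$, independently of the rule. By (5) the bound holds in expectation over both sources of randomness, and therefore for some fixed choice of the indices.

Let $A$ be diagonal with $A_{i_ji_j}=a_j$. Because $J_j=\{i_1,\dots,i_j\}$, each vector of stage $j$ has $d^\top A^{-1}d=z_j^{-1}\sum_{l\le j}a_l^{-1}=1$. So $A$ is feasible. For any admissible $S$, averaging $d^\top Xd\le1$ over stage $j$ gives $\sum_{l\le j}X_{i_li_l}\le z_j$. Multiply by $a_j^2-a_{j+1}^2\ge0$, with $a_{n+1}=0$, and sum over $j$. This yields
$$\operatorname{tr}(AXA)\le\sum_ja_j^2(z_j-z_{j-1})=\operatorname{tr}A.$$
By (4), $\operatorname{tr}A\le\operatorname{tr}S$, so $A$ is optimal. ∎

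These vectors arise in the most favorable setting considered in [7]. For $f(y)=\frac12y^\top Ay$, $\hat y=0$ and $\bar g=0$, the cut at $-A^{-1}d_t$ gives $d_t$ in (1), and the Hessian solves (2).

The number $p_j$ is the harmonic mean of $a_1,\dots,a_j$. It remains to choose a sequence that is nearly extremal in Knopp's inequality $\sum p_j\le2\sum a_j$.

**Theorem 2** *Let $n\ge2$ and $L=\ln n$. There are data as in Lemma 1 with*
$$\frac{\sum_jp_j}{\sum_ja_j}\ \ge\ \underline\rho_n:=2\Big(1+\frac{\pi^2(1+20/L)}{(L+4)^2}\Big)^{-1}=2-\frac{2\pi^2}{L^2}+O(L^{-3}).$$
*Hence every monotone rule, deterministic or randomized, has ratio at least $\underline\rho_n$.*

**Proof.** Put $\nu=\pi/(L+4)$ and, for $s\in[0,L]$,
$$q(s)=\sin^2(\nu(s+2)),\qquad v(s)=\frac{q'(s)}{q(s)}=2\nu\cot(\nu(s+2)).$$
Under $s\mapsto L-s$ the function $q$ is even and $v$ is odd. On $[0,L/2]$ we have $0\le v(s)\le2/(s+2)$. Therefore $|v|\le1$ and $\int_0^Lv^2\le4$. Furthermore
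$$Q:=\int_0^Lq=\frac L2+\frac{\sin4\nu}{2\nu}\ge\frac L2 .$$

Let $z(x)=x^2/q(\ln x)$ on $[1,n]$ and $z_j=z(j)$ for $j\ge1$. With $q$ and $v$ evaluated at $\ln x$,
$$z'(x)=\frac{x(2-v)}q,\qquad z''(x)=\frac{(1-v)(2-v)-v'}q\ge0.$$
Together with $z'(1)\ge z(1)$ this shows that the $a_j$ are positive and nonincreasing.

The function $q(\ln x)/x$ is nonincreasing because $v\le1$. Thus $\sum_jp_j=\sum_jq(\ln j)/j\ge Q$.

Next, $a_1=q(0)\le4\nu^2$, and Jensen's inequality gives $a_j\le\int_{j-1}^jdx/z'(x)$ for $j\ge2$. Using the symmetry of $q$ and $v$,
$$\sum_{j\ge2}a_j\le\int_0^L\frac q{2-v}=\int_0^L\frac{2q}{4-v^2}\le\frac12\int_0^Lq\Big(1+\frac{v^2}4+\frac{v^4}{12}\Big).$$
Since $qv^2=4\nu^2(1-q)$, we have $\int_0^L qv^2/4=\nu^2(L-Q)\le\nu^2Q$ and $\int_0^L qv^4\le16\nu^2$. Altogether
$$\sum_ja_j\le\frac Q2(1+\nu^2)+5\nu^2\le\frac Q2\Big(1+\nu^2\Big(1+\frac{20}L\Big)\Big),$$
which proves the claim. ∎

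A bundle method chooses its own evaluation points and sees more than the vectors $d_t$. On polyhedral functions this does not help.

**Proposition 3** *Let $n\ge2$. Consider a deterministic bundle method, run without stopping tolerance, that uses $uI+H=I$ up to its first descent step. Suppose that in the following null steps $H$ is nondecreasing and satisfies (1) for every inactive cut returned in these steps. Suppose also that, on polyhedral functions, the method makes only finitely many null steps at a nonoptimal center.*

*For every $\eta>0$ there are a polyhedral convex $f$, an exact oracle and a starting point so that, in one of the null steps following the first descent step, $\operatorname{tr}H$ is at least $\underline\rho_n-\eta$ times the value of (2) for all inactive cuts seen.*

**Proof.** Let $\varepsilon=(1-\kappa)/4$ and $F(y)=\max\{|y_1|-\varepsilon,-y_1/2\}$, and start at $e_1/2$. The first candidate is $-e_1/2$ and gives a null step. The model is then $|y_1|-\varepsilon$. The second candidate is $0$, with aggregate $\bar\omega=(-\varepsilon,\bar g)$ and $\bar g=e_1/2$. The predicted decrease is $\frac12$ and the actual decrease is $\frac12-\varepsilon$, so the center moves to $\hat y=0$, where $F(0)=0$.

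We now add pieces to $F$ while maintaining $F(y)>\bar g^\top y$ at all evaluated points $y\ne0$. This holds at $\pm e_1/2$. Let $y$ be the next candidate.

If $y=0$ or $F(y)>\bar g^\top y$, return the oldest active piece of $F$.

Otherwise let $d$ be the next vector in the construction of Lemma 1 for the data of Theorem 2. Choose $\tilde d$ arbitrarily close to $d$ or $-d$ with $\tilde d^\top y>0$. Add to $F$, and return, the piece
$$\ell(x)=\bar g^\top x+r\,\tilde d^\top x-r^2/2.$$
For small $r>0$ we have $\ell(y)>\bar g^\top y\ge F(y)$, while $\ell<F$ at all earlier evaluation points, including $0$. So all earlier answers remain valid. The vector (1) of this cut is $-\tilde d$.

In both cases the returned value is at least $\max\{\bar g^\top y,-\bar g^\top y\}\ge0$. Near $0$ the function $F$ remains equal to $-y_1/2$. Hence the center is not optimal, the predicted decrease is positive, and the step is a null step. The first case cannot repeat forever, since the method would then make infinitely many null steps on the current $F$. Thus all stages are completed, and we let $f$ be the final $F$.

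Multiplying all $z_j$ by a common factor does not change the ratio in Theorem 2. We may therefore assume $a_n\ge2/\varepsilon$, so that $A$ also satisfies (1) for the two cuts $\pm y_1-\varepsilon$. Finally, $d^\top Hd\ge(d^\top\tilde d)^2$, and $\tilde d^\top A^{-1}\tilde d$ is arbitrarily close to one. So (5) and the bound $\operatorname{tr}A$ on the value of (2) hold up to factors arbitrarily close to one. ∎

## 3 Optimal Updates of the Scaling Matrix

The updates of this section add a multiple of $dd^\top$ to a function of $H$ that is close to $H^2$. Call an entire function $\psi$ a *tilt* if it is real and bounded on $\mathbb R$ and $|\psi'|\le\frac14$ on the strip $|\operatorname{Im}s|\le\pi$. Put
$$b=e^{2\psi},\qquad B(h)=h^2b(\ln h),\qquad B(0)=0.$$
Then $B$ is an increasing bijection of $[0,\infty)$. The *$\psi$-step* for $H\succeq0$ and $d$ replaces $H$ by $H^+=H(w^*)$, where
$$H(w)=B^{-1}\big(B(H)+w\,dd^\top\big),\qquad w^*=\min\{w\ge0\colon H(w)\succeq dd^\top\}.\tag{6}$$
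For given $X\succ0$ we use the potential
$$V(H)=\langle X,B(H)\rangle-\operatorname{tr}\Gamma(H),\qquad\Gamma(h)=\int_0^h\frac{B'(\xi)}\xi\,d\xi .$$

We need one direction of Löwner's theorem [2, Section V.4]. If a real function on $(0,\infty)$ has a holomorphic continuation to $\mathbb C\setminus(-\infty,0]$ that maps the upper half plane into itself, then it preserves the Loewner order of positive definite matrices.

**Lemma 4** *For every tilt, the $\psi$-step is well defined and $H^+\succeq H$. If $d^\top Xd\le1$, then $V(H^+)\le V(H)$.*

**Proof.** On the strip, $|\operatorname{Im}\psi(s)|\le\frac14|\operatorname{Im}s|$. For $|\operatorname{Im}\zeta|<\pi$ the map $s\mapsto\zeta/2-\psi(s)$ is therefore a contraction of the strip into itself. Its fixed point $s(\zeta)$ is holomorphic in $\zeta$, being a locally uniform limit of the iterates. From $\zeta=2s+2\psi(s)$ we see that $\operatorname{Im}s$ has the sign of $\operatorname{Im}\zeta$ and that $|\operatorname{Im}s|\le\frac23|\operatorname{Im}\zeta|$. Thus $z\mapsto\exp s(\log z)$ continues $B^{-1}$ as required by Löwner's theorem. By continuity, $B^{-1}$ preserves the order of positive semidefinite matrices as well.

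Consequently $H(w)$ is nondecreasing in $w$. For $d\ne0$ it dominates $B^{-1}(w\|d\|^2)\,dd^\top/\|d\|^2$. So the closed set in (6) is nonempty, and $H^+\succeq H$.

For $w>0$ the range of $H(w)$ is a fixed subspace containing $d$. As $(\Gamma\circ B^{-1})'=1/B^{-1}$, differentiation on this subspace gives
$$\frac{d}{dw}\operatorname{tr}\Gamma(H(w))=d^\top H(w)^\dagger d,$$
and this exceeds one for $0<w<w^*$. Therefore
$$\operatorname{tr}\Gamma(H^+)-\operatorname{tr}\Gamma(H)\ge w^*\ge w^*d^\top Xd=\langle X,B(H^+)-B(H)\rangle.\qquad∎$$

The tilt $\psi=0$ gives the *square root rule* $H^+=(H^2+w^*dd^\top)^{1/2}$. Consider it first in the situation of [7], where $m$ cuts are available at the descent step and (2) is solved for them.

**Theorem 5** *Let $0\le m\le k$ and $\tau_k>0$. If $H_m$ is optimal for the first $m$ vectors and the square root rule is applied from there on, then*
$$\operatorname{tr}H_k\le\Big(1+\sqrt{1-\tau_m/\tau_k}\Big)\tau_k.$$
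*Conversely, let $\theta\in(0,1)$, $\eta>0$, and let $n$ be sufficiently large. There is an $m$ so that every rule that receives $d_1,\dots,d_m$ at once and is monotone afterwards admits a sequence with*
$$|\tau_m/\tau_k-\theta|\le\eta,\qquad\operatorname{tr}H_k\ge\big(1+\sqrt{1-\theta}-\eta\big)\tau_k.$$

**Proof.** Let $S$ be admissible at time $k$. We claim $\operatorname{tr}(H_mXH_m)\le\tau_m$. This is clear if $H_m=0$. Otherwise work on $\mathcal R(H_m)$ and let $X'$ be the compression of $X$ to this space. For $\lambda\in[0,1]$, the matrix $Y_\lambda=(1-\lambda)H_m^{-1}+\lambda X'$ satisfies $d_t^\top Y_\lambda d_t\le1$ for $t\le m$. Hence $\operatorname{tr}Y_\lambda^{-1}\ge\tau_m=\operatorname{tr}Y_0^{-1}$. The derivative at $\lambda=0$, which is $\tau_m-\operatorname{tr}(H_mXH_m)$, is thus nonnegative.

For $\psi=0$ we have $V(H)=\operatorname{tr}(HXH)-2\operatorname{tr}H$. Lemma 4 yields $V(H_k)\le V(H_m)\le-\tau_m$. Insert this in (4) and let $\operatorname{tr}S\to\tau_k$ to obtain
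$$(\operatorname{tr}H_k)^2\le\tau_k(2\operatorname{tr}H_k-\tau_m).$$
Solving for $\operatorname{tr}H_k$ gives the upper bound.

For the converse put $\beta=\sqrt{1-\theta}$ and use Lemma 1 with $z_j=j^{1+\beta}$. Its proof only refers to the matrices at the ends of the stages, so the first stage may be given at once as $d_1,\dots,d_m$. By (5) and feasibility of $p_nI$, we have $\tau_m=np_n=n^{1-\beta}$. From $p_j=j^{-\beta}$ and $a_j\sim j^{-\beta}/(1+\beta)$ we get, as $n\to\infty$,
$$\sum_jp_j\sim\frac{n^{1-\beta}}{1-\beta},\qquad\tau_k\sim\frac{n^{1-\beta}}{1-\beta^2}.$$
Hence $\tau_m/\tau_k\to\theta$ and $\sum_jp_j/\tau_k\to1+\beta$. ∎

For $m=0$ this gives $\rho_n\le2$. The second term of (3), however, is out of reach of the square root rule.

**Proposition 6** *The ratio of the square root rule is at least $2-1/n$.*

**Proof.** Fix $\eta\in(0,1)$. The vectors $\sqrt\eta\,e_j$ lead to $\eta I$. From there, define a nondecreasing path of matrices $\operatorname{diag}(h_1,\dots,h_n)$. First raise $h_1$ to one. Then, for $j=1,\dots,n-1$ in turn, move
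$$(h_j,h_{j+1})=\big(1+(1-\eta)\sin\varphi,\ 1-(1-\eta)\cos\varphi\big),\qquad0\le\varphi\le\pi/2.$$
Along the path $\sum_j(h_j^2-2h_j)$ does not increase. The final trace is $(n-1)(2-\eta)+1$.

Subdivide the path so that consecutive matrices $H\ne H'$ differ in at most two entries and satisfy $H'\preceq(1+\eta)H$. Then $H'^2-H^2=v_+v_+^\top+v_-v_-^\top$ for two vectors whose squared entries are $(h_j'^2-h_j^2)/2$. Both $v=v_\pm$ satisfy
$$\|v\|^2\le\sum_j(h_j'-h_j)\le(1+\eta)\,v^\top H'^{-1}v.$$

Add the two terms $vv^\top$ to $H^2$ one after the other. Each time, let $\tilde H\preceq H'$ be the square root of the result and present $d=v/(v^\top\tilde H^{-1}v)^{1/2}$. Then $\|d\|^2\le1+\eta$ and $d^\top\tilde H^{-1}d=1$. The function $w\mapsto d^\top H(w)^{-1}d$ is strictly decreasing, by $M^{-1/2}=\frac2\pi\int_0^\infty(M+\xi^2I)^{-1}d\xi$ and the Sherman–Morrison formula. So the rule moves exactly to $\tilde H$ and eventually reaches the end of the path. Since $(1+\eta)I$ is feasible for (2), letting $\eta\to0$ proves the claim. ∎

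To do better, we use that the eigenvalues which matter for the trace lie in an interval of logarithmic length about $L=\ln n$. On such an interval a tilt gains $\psi'-\psi^2$ to leading order. The equation $\psi'-\psi^2=\nu^2$ has the solution $\nu\tan\nu s$ on an interval of length $\pi/\nu$, which explains the constant in (3). The position of the interval is not known in advance, so the tilt has to move with the data.

Fix $0<\vartheta<\vartheta'<\nu^2<\pi^2$. Extend $\nu\tan(\nu(x+\frac12))$ from $[-1,0]$ to a smooth periodic function. A sufficiently long partial sum of its Fourier series is a real trigonometric polynomial $U$ with
$$U'-U^2>\vartheta'\quad\text{on a neighborhood of }[-1,0].\tag{7}$$

Assume $d_1\ne0$, ignoring leading zero vectors. Let $r_t$ be the trace produced at time $t$ by the square root rule, run alongside from the zero matrix. Then $r_t$ is nondecreasing and $\tau_t\le r_t\le2\tau_t$. The *tilted rule* obtains $H_t$ from $H_{t-1}$ and $d_t$ by the $\psi_t$-step, where
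$$\psi_t(s)=\frac1L\,U\Big(\frac{s-\ln r_t}L\Big).$$
Since $U'$ is bounded on horizontal strips, all $\psi_t$ are tilts once $n$ is large.

**Theorem 7** *For every $\vartheta\in(0,\pi^2)$ there is an $n_0$ so that, for $n\ge n_0$ and every sequence $d_1,\dots,d_k\in\mathbb R^n$, the tilted rule satisfies*
$$\operatorname{tr}H_k\le\Big(2-\frac{2\vartheta}{\ln^2n}\Big)\tau_k.$$

**Proof.** All constants in $O(\cdot)$, and the meaning of "large $L$", depend only on $\vartheta$, $\vartheta'$ and $U$. Let $b_t,B_t,\Gamma_t,V_t$ belong to $\psi_t$, and put
$$c_t(s)=\int_0^\infty b_t'(s-\xi)e^{-\xi}\,d\xi .$$
We have $B_t'(h)/h=(2b_t+b_t')(\ln h)$ and $hc_t(\ln h)=\int_0^hb_t'(\ln\xi)\,d\xi$. Hence $\Gamma_t(h)=h\,(2b_t-c_t)(\ln h)$, and
$$V_t(H)=\langle HXH-2H,\ b_t(\ln H)\rangle+\langle H,\ c_t(\ln H)\rangle,\tag{8}$$
where functions of $\ln H$ are taken on $\mathcal R(H)$. Uniformly on $\mathbb R$,
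$$b_t=1+O(L^{-1}),\qquad b_t',\,c_t=O(L^{-2}),\qquad b_t'',\,c_t'=O(L^{-3}).\tag{9}$$

For $S$ admissible at time $k$ and $t\le k$, abbreviate
$$h_t=\operatorname{tr}H_t,\quad\chi_t=\operatorname{tr}(H_tXH_t),\quad E_t=H_tXH_t-2H_t,\quad\Phi_t=V_t(H_t).$$
By (8) and (9),
$$\Phi_t=\operatorname{tr}E_t+O(L^{-1})(\chi_t+h_t).\tag{10}$$

Between times $t$ and $t+1$ the tilt is translated by $\Delta_t=\ln(r_{t+1}/r_t)\ge0$. This changes the potential by $D_t=V_{t+1}(H_t)-V_t(H_t)$. Lemma 4, (8) and (9) give, for $t<k$,
$$\Phi_1\le0,\qquad\Phi_{t+1}\le\Phi_t+D_t,\qquad|D_t|\le O(1)\,\Delta_t\big(L^{-2}\|E_t\|_1+L^{-3}h_t\big).\tag{11}$$
For $\alpha>0$ we have $\alpha\Delta_tr_t^\alpha\le r_{t+1}^\alpha-r_t^\alpha$, and so
$$\sum_{t<k}\Delta_t(r_t/r_k)^\alpha\le1/\alpha.\tag{12}$$

*Step 1: a rough bound.* We show by induction on $k$ that $h_k\le3\tau_k$, and that $\chi_k\le7\tau_k$ for every $S$ admissible at time $k$. Such an $S$ is admissible at all earlier times. The induction hypothesis thus gives $\|E_t\|_1\le\chi_t+2h_t\le13\tau_t$ for $t<k$. By (11) and (12),
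$$\Phi_k\le\sum_{t<k}|D_t|=O(L^{-2})\tau_k,\tag{13}$$
where the sum is empty for $k=1$. For large $L$, (10) now yields $\chi_k\le2.1h_k+0.1\tau_k$. Applying (4) with $\operatorname{tr}S\to\tau_k$ gives $h_k^2\le(2.1h_k+0.1\tau_k)\tau_k$. Hence $h_k\le3\tau_k$, and then $\chi_k\le7\tau_k$.

From now on fix $k$, write $\tau=\tau_k$, and fix an admissible $S$ with $\operatorname{tr}S\le(1+L^{-3})\tau$. By (10), (11) and (13),
$$\operatorname{tr}E_k\le O(L^{-1})\tau,\qquad\operatorname{tr}E_t\ge\operatorname{tr}E_k-O(L^{-1})\tau\quad(t\le k).\tag{14}$$

*Step 2: moving the tilt is cheap on nearly worst case sequences.* The error (13) is of the same order as the desired gain and has to be improved. We may assume $h_k\ge(2-1/L)\tau$, as otherwise the theorem holds for large $L$. Then (14) gives
$$\|X^{1/2}(H_k-2S)\|_F^2=\operatorname{tr}E_k-2h_k+4\operatorname{tr}S=O(L^{-1})\tau.$$
Because $E_k=(X^{1/2}H_k)^\top X^{1/2}(H_k-2S)$ and $\chi_k\le7\tau$, it follows that
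$$\|E_k\|_1=O(L^{-1/2})\tau.\tag{15}$$

We transfer this estimate to earlier times. By (6) and $|\psi_t'|\le\frac14$,
$$B_{t+1}(H_{t+1})\succeq B_{t+1}(H_t)\succeq e^{-\Delta_t/2}B_t(H_t).$$
Iterating and using (9) gives $H_t^2\preceq2(r_k/r_t)^{1/2}H_k^2$ for large $L$. Thus $W=H_tH_k^\dagger$ satisfies $\|W\|^2\le2(r_k/r_t)^{1/2}$. From $H_t\preceq H_k$ we get $WH_k=H_t$ and $H_tH_k^\dagger H_t\preceq H_t$. Therefore
$$WE_kW^\top=H_tXH_t-2H_tH_k^\dagger H_t\succeq E_t.$$
So the positive eigenvalues of $E_t$ sum to at most $\|W\|^2\|E_k\|_1$. With (14) and (15),
$$\|E_t\|_1\le2\|W\|^2\|E_k\|_1-\operatorname{tr}E_t\le O(L^{-1/2})\,(r_k/r_t)^{1/2}\,\tau.$$
Step 1 also gives $\|E_t\|_1\le13r_t\le26(r_t/r_k)\tau$. The geometric mean of the two bounds is
$$\|E_t\|_1\le O(L^{-1/4})\,(r_t/r_k)^{1/4}\,\tau.$$
Insert this and $h_t\le3r_t$ in (11), and use (12) with $\alpha=\frac14$ and $\alpha=1$. We obtain
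$$\Phi_k\le O(L^{-9/4})\tau.\tag{16}$$

*Step 3: the gain.* For $Z=B_k(H_k)^{1/2}$,
$$0\le\|X^{1/2}(Z-2S)\|_F^2=\langle X,B_k(H_k)\rangle-4\operatorname{tr}Z+4\operatorname{tr}S.$$
With the sum running over the positive eigenvalues $\lambda_j$ of $H_k$, this gives
$$4\operatorname{tr}S+\Phi_k\ge4\operatorname{tr}Z-\operatorname{tr}\Gamma_k(H_k)=\sum_j\lambda_jG(\ln\lambda_j),\tag{17}$$
where $G=4e^{\psi_k}-2b_k+c_k=2-2(e^{\psi_k}-1)^2+c_k$. By (9), $c_k=b_k'+O(L^{-3})=2\psi_k'+O(L^{-3})$. Hence, uniformly in $s$,
$$G(s)=2+\frac2{L^2}\,(U'-U^2)\Big(\frac{s-\ln r_k}L\Big)+O(L^{-3}).$$

If $\tau/(nL)\le\lambda_j\le3\tau$, the argument of $U'-U^2$ lies in $[-1-\frac{\ln(2L)}L,\frac{\ln3}L]$, where (7) applies for large $L$. The remaining eigenvalues sum to at most $\tau/L$, and $G=2+O(L^{-2})$ everywhere. So the right hand side of (17) is at least $(2+2\vartheta'L^{-2})h_k-O(L^{-3})\tau$. Together with (16),
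$$h_k\le\Big(2-\frac{2\vartheta'}{L^2}+O(L^{-9/4})\Big)\tau.$$
Since $\vartheta'>\vartheta$, the theorem follows. ∎

Theorems 2 and 7 together establish (3).

## 4 Implementational Aspects

The updates of Section 3 do not require solving semidefinite programs. The matrix $H(w)$ in (6) is nondecreasing in $w$, so $w^*$ can be located by bisection with one eigenvalue decomposition per trial. The analysis assumes that $w^*$ is exact.

The implementation in [7] uses only a diagonal scaling matrix. For diagonal $H$, replace $dd^\top$ in the definition of $H(w)$ by its diagonal part. The square root rule then reads
$$H_{jj}^+=\sqrt{H_{jj}^2+w^*[d]_j^2},$$
where $w^*\ge0$ is smallest with $\sum_{j\colon[d]_j\ne0}[d]_j^2/H^+_{jj}\le1$. Each trial takes $O(n)$ operations.

**Corollary 8** *Theorems 2, 5 and 7, and hence (3), remain true if both the rules and program (2) are restricted to diagonal matrices.*

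**Proof.** The optimal solutions $A$ and $p_nI$ in the lower bounds are diagonal. For the upper bounds take $S$ diagonal, and let $D$ be the diagonal part of $dd^\top$. The modified step exists and is monotone, because each entry with $[d]_j\neq0$ increases to infinity with $w$. As $\langle X,D\rangle=d^\top Xd$ and $\langle H(w)^\dagger,D\rangle=d^\top H(w)^\dagger d$, the potential estimate of Lemma 4 is unchanged. The matrices $Y_\lambda$ in Theorem 5 are diagonal. Beyond this, the proofs use the step only through $B(H^+)\succeq B(H)$, which still holds. ∎

## 5 Conclusion

The model of least curvature of Helmberg and Pichler can be maintained through any number of null steps at less than twice the optimal trace in large dimension, and (3) gives the best possible factor up to $o(1/\ln^2n)$. The square root rule already attains the best dimension free factor for every amount of information available at the descent step. The improvement by the tilted rule is asymptotic, and we have not estimated the dimension at which it sets in.

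Several questions remain. Lemma 1 with $a=(3,1)$ gives $\rho_2\ge9/8$. Does the best choice in Lemma 1 give $\rho_n$ exactly, at least for diagonal scaling? What is the best ratio if $H$ must be a low rank matrix plus a multiple of the identity? Finally, it is open whether keeping the trace nearly optimal during null steps reduces the number of oracle calls.
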